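# WHICH COSTS SAMPLES, THE HOMOLOGY OR THE FILTRATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph classifier built on Persistent Homology (PH) selects a filtration from some family and then computes a descriptor of it. More expressive descriptors are thought to need more data. We ask whether this is still true when the family is held fixed. For *every* family of feature-based filtrations, we show that one thresholded persistence landscape value, of a suitable order, has VC dimension $\Theta(\log\pi(pn))$ on $n$-vertex graphs. Here $p$ and $\pi$ are the VC dimension and shatter function of the sublevel sets, and the constants are absolute. With a fixed head, no descriptor of a bounded number of sublevel sets exceeds this order, even a complete invariant. We also prove that margin bounds independent of graph size exist exactly when the family is totally bounded. Finally, learning the diffusion time of the heat kernel signature has fat-shattering dimension $\log_2\log_2\Delta+O(1)$ at any fixed small margin, where $\Delta$ is the maximum degree.

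## 1 INTRODUCTION

Persistent Homology describes a graph by following its components and cycles as vertices enter in the order set by a filtration function. Layers such as PersLay (Carrière et al., 2020) turn the resulting diagram into a vector, and the filtration itself is often learned (Hofer et al., 2020).

The paper *How well does persistent homology generalize on graphs?* (Anonymous, n.d.; HWPH below) studies two extreme cases. When *all* filtrations are allowed, it bounds the VC dimension from below by the number of graphs that a Weisfeiler-Leman (WL) test distinguishes. It reads this as a conflict between expressivity and generalization. When *one* filtration is fixed, it gives a margin bound for PersLay that does not involve graph size under $k$-max aggregation.

Between these cases lies a question of attribution. Suppose the filtration is learned from a given family $\mathcal F$. *Do we need more samples if we replace connected components by higher homology, or by a higher-order WL test? Or is the cost set by $\mathcal F$ alone?* Worst-case bounds cannot decide this. One needs a lower bound for a weak descriptor that meets the upper bound for all descriptors, separately for each $\mathcal F$.

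### 1.1 Our contributions

Theorem 1 provides such a pair of bounds. It determines the VC dimension of a single PersLay unit up to absolute constants, for every family and every graph size. Counting degree-zero bars already has the largest capacity available to any descriptor of the same sublevel sets. The proof uses an inequality for shatter functions (Lemma 1) that may be of independent interest.

We then turn to margins. Theorem 2 identifies the families for which a size-free bound survives when the filtration is learned. Every other family pays at least $\log n-2$. Theorem 3 treats the heat kernel signature used in the experiments of HWPH. This filtration depends on the graph structure, and its doubly logarithmic cost falls inside the gap left by Theorem 2.

### 1.2 Related works

**Expressivity and generalization of PH.** Morris et al. (2023) connect WL tests with the VC dimension of graph neural networks. Ballester & Rieck (2023) and Immonen et al. (2023) study which graphs PH can separate. Brilliantov et al. (2024) give PAC-Bayes upper bounds for PersLay and for networks augmented with it. Majhi et al. (2026) give margin bounds for an explicit embedding of diagrams.

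**Multi-instance learning.** The closest results are those of Sabato & Tishby (2012). They prove an $O(p\log n)$ bound for bags of $n$ instances labeled by a class of VC dimension $p$. They match it for a specially built class and for halfspaces. Hacquard et al. (2023) allow a learned aggregation and apply it to diagrams. Our upper bound starts from the same counting argument. Our lower bound holds for every class, including those for which $p\log n$ is the wrong order.

**Shatter functions.** Cheong et al. (2013) and Bukh & Goaoc (2019) study how one value of a shatter function constrains its asymptotic growth. We need a comparison between polynomially related arguments, uniform in $p$. Our proof is a container argument in the tradition of Kleitman & Winston (1982), with hard-core weights as in Campos & Samotij (2024).

**Borrowed techniques.** Reducing parity to connectivity is classical (Furst et al., 1984). So are simulating negation on a slice (Berkowitz, 1982) and hashing by random parities (Carter & Wegman, 1979). The patterns in the proof of Theorem 2 are the unavoidable traces of Balogh & Bollobás (2005). The spectral estimates for Theorem 3 are of the kind developed by Lyons & Oveis Gharan (2018).

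## 2 PRELIMINARIES

Logarithms are in base two, and $[m]=\{1,\dots,m\}$.

**Graphs and persistence.** Graphs are finite and simple. Each vertex $v$ has a feature $x_v$ in a set $X$, and $\mathcal G_n$ denotes all such graphs with at most $n$ vertices. For $S\subseteq X$, let $G[S]$ be the subgraph induced by the vertices with features in $S$. A function $f:X\to\mathbb R$ gives the filtration $G_t=G[\{f\le t\}]$.

For $s\le t$, let $\beta(G;f,s,t)$ count the finite degree-zero bars $[b,d)$ with $b\le s$ and $d>t$. It depends only on $G$, $G_s$ and $G_t$. If $G$ is connected and $G_s$ is nonempty, then

$$\beta(G;f,s,t)=\#\{\text{components of }G_t\text{ that meet }G_s\}-1.\tag{1}$$

**One PersLay unit.** The landscape value $\lambda_k(\tau)$ is the $k$th largest of the numbers $\max\{0,\min\{\tau-b,d-\tau\}\}$ over the finite bars, padded with zeros (Bubenik, 2015). It is one coordinate of PersLay, with the triangle transformation, constant weight and $k$-max aggregation. For $r\ge0$, we have $\lambda_k(\tau)>r$ exactly when at least $k$ bars satisfy $b<\tau-r$ and $d>\tau+r$. On any finite set of graphs, these tests therefore give the same labelings as

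$$\mathrm{PH}_k(\mathcal F)=\{G\mapsto\mathbf 1[\beta(G;f,s,t)\ge k]\;:\;f\in\mathcal F,\ s\le t\}.$$

**General descriptors.** A *$q$-level model* consists of a fixed map $\Phi$ and a class of binary heads $g$ of VC dimension $w$. It learns $g$, functions $f_1,\dots,f_q\in\mathcal F$ and thresholds $t_1,\dots,t_q$. Its prediction is

$$g(\Phi(G,V_1,\dots,V_q)),\qquad V_j=\{v:f_j(x_v)\le t_j\}.$$

The descriptor $\Phi$ is unrestricted. It may return persistent Betti numbers of clique complexes, WL colors of any order, or the isomorphism type of its input. The class $\mathrm{PH}_k(\mathcal F)$ is contained in a 2-level model with $w=0$.

**Shatter function.** Consider all sets $\{f\le t\}$ with $f\in\mathcal F$ and $t\in\mathbb R$. Their intersections with $U\subseteq X$ are the *traces* on $U$. Let $\pi(N)$ be the largest number of traces on at most $N$ points, and let $p$ be the VC dimension of this set system. Define

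$$h(n)=\log\pi(pn).$$

The function $h$ is nondecreasing and subadditive, and $p\le h(n)\le p\log(en)$ by the Sauer-Shelah lemma.

**Margins.** A real-valued class *$\gamma$-shatters* $G_1,\dots,G_m$ if there are levels $r_i$ such that every labeling is realized with values at least $r_i+\gamma$ on positive graphs and at most $r_i-\gamma$ on negative graphs. The largest such $m$ is $\mathrm{fat}_\gamma$.

A readout $R$ of ordinary or extended diagrams is *stable* if it is 1-Lipschitz for the bottleneck distance. Its value $R(G,f)$ is then 1-Lipschitz in the vertex values for the sup norm (Cohen-Steiner et al., 2007; 2009). Landscape values are stable. We write $R\circ\mathcal F=\{R(\cdot,f):f\in\mathcal F\}$.

## 3 GENERALIZATION BOUNDS

Complete proofs of all statements are in the Appendix.

### 3.1 VC-DIMENSION

We make two assumptions:

1. The dimension $p$ is finite.
2. Some $f\in\mathcal F$ is not constant.

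We say that $\mathcal F$ *breaks ties* if every trace on a nonempty finite set $U$ is cut out by some $f\in\mathcal F$ with a unique minimizer on $U$. This holds for any family on $\mathbb R^d$ that is closed under adding linear functions.

Our constructions spend many vertices on each feature. The first lemma shows that a polynomial overhead changes $h$ by only a constant factor. It holds for every set system of VC dimension $p\ge1$.

**Lemma 1.** *For every integer $z\ge1$,*

$$\pi(pz^3)\le\pi(pz^2+p)^3 .$$

*Consequently, $h(n^2)\le2^{14}h(n)$ for all $n\ge1$.*

The next two lemmas build graphs with prescribed component counts. The first is a lookup table, suited to few traces.

**Lemma 2.** *Let $S_1,\dots,S_L$ be distinct, nonempty, proper subsets of a finite set $U\subseteq X$ that form a chain or an antichain. For each $Y\subseteq[L]$ and $k\ge1$, there is a connected graph $G$ with $|U|+k|Y|$ vertices and features in $U$ such that $G[S_j]$ has $k+1$ components if $j\in Y$, and one component otherwise.*

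The second computes parities, even though a filtration gives no access to the complement of a sublevel set.

**Lemma 3.** *Let $B\subseteq X$ have $r$ elements, let $0<\nu<r$, and let $x^-\in X\setminus B$. There are connected graphs $P_A$, for $A\subseteq B$, with $O(r^7)$ vertices and features in $B\cup\{x^-\}$, such that whenever $x^-\in S$ and $|S\cap B|=\nu$:*

- *exactly $1+(|S\cap A|\bmod2)$ components of $P_A[S]$ contain the feature $x^-$;*
- *the number $e_B(S)$ of other components does not depend on $A$.*

Call an integer $1\le k\le\sqrt n$ *admissible* if $k\ge\sqrt n/2$ or if $\mathcal F$ breaks ties.

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. For every $n\ge3$, there are $m\ge c\,h(n)$ and triples $\theta_y=(f,s,t)$, indexed by $y\in\{0,1\}^m$, such that for each admissible $k$ some connected graphs $G^k_1,\dots,G^k_m\in\mathcal G_n$ satisfy*

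$$\beta(G_i^k;\theta_y)=k\ \text{ if }y_i=1,\qquad\beta(G_i^k;\theta_y)\in\{0,k-1\}\ \text{ if }y_i=0 .$$

*Proof sketch.* By Lemma 1, we may work with about $pn^{1/50}$ features. If they have few traces, Lemma 2 suffices. Otherwise we keep many well-separated traces, hash them injectively by short random parities, and extract a shattered set of parities. Lemma 3 turns each parity into a graph. □

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every $\mathcal F$ and $n\ge3$, the following hold on $\mathcal G_n$.*

*(a) Every $q$-level model with $q\le n$ has VC dimension at most $C(q\,h(n)+w)$.*

*(b) For every admissible $k$,*

$$c\,h(n)\le\text{VC-DIM}(\mathrm{PH}_k(\mathcal F))\le C\,h(n).$$

*(c) For $q\le\sqrt n/4$, a model with $q$ learned bar counts and a suitable fixed head has VC dimension at least $c\,q\,h(n)$.*

Part (b) always applies to $k=\lfloor\sqrt n\rfloor$. If $\mathcal F$ breaks ties, it also applies to $k=1$, which is plain max aggregation.

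### 3.2 MARGIN BOUNDS WITH A LEARNED FILTRATION

Stability and a covering argument give an upper bound that is free of $n$. The next theorem shows that no further family admits such a bound at all margins.

**Theorem 2.** *Let $\mathcal F\subseteq[0,1]^X$, with the sup norm.*

*(a) If $N$ closed balls of radius $\gamma/2$ cover $\mathcal F$, then $\mathrm{fat}_\gamma(R\circ\mathcal F)\le\log N$ for every stable $R$, on graphs of all sizes.*

*(b) If no finite set of closed balls of radius $\varepsilon$ covers $\mathcal F$, then there is $\tau$ such that $R=\lambda_1(\tau)$ satisfies*

$$\mathrm{fat}_{\varepsilon/20}(R\circ\mathcal F)\ge\lfloor\log n\rfloor-1$$

*on $\mathcal G_n$ for every $n\ge8$, with all levels $r_i$ equal to $\varepsilon/20$.*

We now drop features and consider graphs without isolated vertices. Let $(\mu_i,\psi_i)$ be orthonormal eigenpairs of the normalized Laplacian. The heat kernel signature at time $T$ is

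$$\mathrm{hks}_T(v)=\sum_ie^{-T\mu_i}\psi_i(v)^2 .$$

Let $\mathrm{HKS}=\{1-\mathrm{hks}_T:T\ge0\}$, which corresponds to the descending sweep of extended persistence. Carrière et al. (2020) show that the diagram is Lipschitz in $T$, which controls bounded ranges of $T$. We allow all times.

**Theorem 3.** *Let $\Delta\ge4$ and $0<\gamma<1$.*

*(a) For every stable $R$, on graphs of any size with maximum degree at most $\Delta$,*

$$\mathrm{fat}_\gamma(R\circ\mathrm{HKS})\le\log\log\Delta+2\log(1/\gamma)+O(1).$$

*(b) For $R=\lambda_1(3/4)$, on trees with at most $\Delta$ vertices,*

$$\mathrm{fat}_{1/20}(R\circ\mathrm{HKS})\ge\log\log\Delta-O(1).$$

### 3.3 DISCUSSION

**Where expressivity is paid for.** The descriptor does not appear in Theorem 1(a), and degree-zero bar counts attain its first term. Beyond that point, expressivity can increase the order of the VC dimension only through a larger family, more levels, or a richer head. This is consistent with the WL lower bound of HWPH, which restricts neither the filtration nor the readout.

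**Saturation is not automatic.** Let $X=[p]\times\mathbb R$ and $f_\theta(j,u)=u-\theta_j$, so that $h(n)=p\log(n+1)$. The max-pooling test $\max_vf_\theta(x_v)\le t$ is membership in an orthant, and has VC dimension at most $p$ for all $n$. Max aggregation over *bars* has VC dimension $\Theta(p\log n)$.

**Consequence for size-free bounds.** In Theorem 2(b), fix the classifier with logits $\pm(R-\varepsilon/20)$. Take the uniform distribution on the shattered graphs, all labeled positive. For any sample of size $m$, some $f\in\mathcal F$ has zero empirical margin loss at margin $\varepsilon/20$ and true error at least $1-m/(\lfloor\log n\rfloor-1)$. Thus the size-free bound of HWPH cannot extend to a family that is not totally bounded, whatever complexity of $\mathcal F$ is inserted into it.

## 4 EXAMPLES

Table 1 evaluates Theorem 1 for four families. The first two rows are direct counts, and the third uses the formula of Cover (1965). The last follows from $\pi(N)\le d(N+1)$, $p\ge\lfloor\log d\rfloor$ and $h(n)\ge\max\{p,\log n\}$.

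Table 1: Order of the VC dimension of one PersLay unit ($d\ge2$).

| Family $\mathcal F$ | Counting bound $p\log n$ | True order $h(n)$ |
|---|---|---|
| One function with infinitely many values | $\log n$ | $\log n$ |
| All functions on $d$ colors | $d\log n$ | $d$ |
| Affine functions on $\mathbb R^d$ | $d\log n$ | $d\log n$ |
| One of the $d$ coordinates of $\mathbb R^d$ | $\log d\cdot\log n$ | $\log d+\log n$ |

## 5 CONCLUSION AND LIMITATIONS

For every family of feature-based filtrations, one landscape value has the same order of capacity as the strongest descriptor of a bounded number of sublevel sets. With a margin, total boundedness decides whether graph size matters.

The results are distribution-free, and the constants in Theorem 1 are far too loose for numerical use. Part (a) of that theorem does not cover heads that do arithmetic on real birth and death times. The lower bounds of Theorems 1 and 2 place features freely, so they need not hold for structural filtrations, as Theorem 3 illustrates. We do not know whether Theorem 1(b) holds for $k=1$ without tie-breaking.

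## A SECTION 3 OMITTED MATERIALS

We use three known facts.

**(F1)** (Sauer-Shelah.) Let $0<\delta\le1$. A family on $N$ points with VC dimension at most $\delta N$ has at most $\sum_{i\le\delta N}\binom Ni$ members, and this sum is at most $(e/\delta)^{\delta N}$.

**(F2)** (Alon, 1983; Frankl, 1983.) For every family on a finite set $W$, there is a family of the same size that is closed under taking subsets and has no more traces than the original on any subset of $W$.

**(F3)** (Valiant, 1984.) Majority on $r$ variables has an AND/OR formula without negations with $O(r^{5.3})$ leaves. By fixing inputs, so does "at least $\nu$ of $r$" for $1\le\nu\le r$.

### A.1 Proof of Lemma 1

Put $u=pz^2+p$. Take a set $W$ of $N\le pz^3$ points with $\pi(pz^3)$ traces. We may assume $N>u$. Let $\mathcal K$ be the family given by (F2). Its members have at most $p$ elements, and any set of at most $u$ points contains at most $\pi(u)$ of them. For $\sigma\subseteq W$, define

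$$Z_\sigma=\sum_{\rho\in\mathcal K,\ \rho\supseteq\sigma}z^{-|\rho\setminus\sigma|},\qquad Z=Z_\emptyset .$$

A uniformly random $u$-subset of $W$ contains a given $\rho\in\mathcal K$ with probability at least $((u-p)/N)^{|\rho|}\ge z^{-|\rho|}$. Taking expectations gives $Z\le\pi(u)$.

For $\sigma\in\mathcal K$, we have $Z_\sigma\ge1$ and

$$\sum_{v\notin\sigma}Z_{\sigma\cup\{v\}}=z\sum_{\rho\in\mathcal K,\ \rho\supseteq\sigma}|\rho\setminus\sigma|\,z^{-|\rho\setminus\sigma|}\le pzZ_\sigma .$$

Hence the set $C_\sigma=\sigma\cup\{v\notin\sigma:Z_{\sigma\cup\{v\}}\ge Z_\sigma/z\}$ has at most $p+pz^2=u$ elements.

Given $\rho\in\mathcal K$, start from $\sigma=\emptyset$. While $\rho\not\subseteq C_\sigma$, add an element of $\rho\setminus C_\sigma$ to $\sigma$. Each step keeps $\sigma\subseteq\rho$ and divides $Z_\sigma$ by more than $z$. We therefore stop at some $\sigma\in\mathcal K$ with $\rho\subseteq C_\sigma$ and $z^{|\sigma|}\le Z$. The number of such $\sigma$ is at most $\sum_{\sigma\in\mathcal K}Zz^{-|\sigma|}=Z^2$. Thus

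$$|\mathcal K|\le Z^2\pi(u)\le\pi(u)^3 .$$

It follows that $h(z^3)\le3h(z^2+1)\le6h(z^2)$. Choose $i$ with $2^{4i}\le n<2^{4i+4}$. Then

$$h(n^2)\le2^8h(2^{9i})\le2^8\cdot6\,h(2^{6i})\le2^8\cdot36\,h(2^{4i})\le2^{14}h(n).\qquad\square$$

### A.2 Proof of Lemma 2

Choose $y_i\in S_i$ that lies in no $S_j\subsetneq S_i$. This is possible in a chain and in an antichain. Start with a clique having one vertex for each feature in $U$. For each $i\in Y$, add $k$ vertices with feature $y_i$, each adjacent exactly to the clique vertices in $U\setminus S_i$. The graph is connected because $S_i\ne U$.

In $G[S_j]$, the remaining part of the clique is nonempty and connected. A vertex added for $i$ forms a separate component exactly when $y_i\in S_j$ and $S_j\subseteq S_i$. By the choice of $y_i$, this means $i=j$. □

### A.3 Proof of Lemma 3

We convert each AND/OR formula in the variables $\mathbf 1[y\in S]$ into a *gadget*, which is a graph with marked entries and exits.

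- A leaf becomes one vertex with feature $y$, which is both an entry and an exit.
- For OR, take the disjoint union and keep all entries and exits.
- For AND, take the disjoint union and join every exit of the first gadget to every entry of the second. Keep the entries of the first and the exits of the second.

By induction, every vertex lies on an entry-exit path. Also, the part induced by $S$ contains such a path exactly when the formula is true, in which case we say the gadget *conducts*. To place a gadget between two vertices, join the first to all entries and the second to all exits.

Write $B=\{y_1,\dots,y_r\}$. Let $E_i$ be the gadget for "$y_i\in S$". Let $N_i$ be the gadget from (F3) for "at least $\nu$ elements of $B\setminus\{y_i\}$ lie in $S$". When $|S\cap B|=\nu$, the gadget $N_i$ conducts exactly when $y_i\notin S$.

The graph $P_A$ has *junctions* $(i,z)$ for $0\le i\le r$ and $z\in\{0,1\}$, all with feature $x^-$. For each $i\in[r]$ and each $z$, place

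- a copy of $N_i$ between $(i-1,z)$ and $(i,z)$;
- a copy of $E_i$ between $(i-1,z)$ and $(i,z\oplus\mathbf 1[y_i\in A])$.

Finally, add an edge from $(0,0)$ to $(r,1)$. The graph is connected and has $O(r^7)$ vertices.

For each $i$, exactly one of $E_i$ and $N_i$ conducts. Without the final edge, the junctions of $P_A[S]$ therefore lie in two components, and $(0,0)$ is connected to $(r,|S\cap A|\bmod2)$. The final edge merges these components exactly when the parity is even.

Every other component lies inside one gadget and contains none of its entries or exits. The same gadgets are used for every $A$, so the number of these components does not depend on $A$. □

### A.4 Proof of Proposition 1

Let $a=\lfloor n^{1/50}\rfloor$ and $H=h(a)$. Let $K$ be a sufficiently large absolute constant.

**Case 0: $a<K$.** Here $n$ is bounded, so $h(n)=O(p)$. Put $m=\max\{1,p-1\}$. There are features $x_0,\dots,x_m$ on which every subset containing $x_0$ is a trace. Indeed, use a shattered set if $p\ge2$, and two points with $f(x_0)<f(x_1)$ if $p=1$.

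Let $G_i^k$ be the star with center $x_i$ and $k+1$ leaves of feature $x_0$. It has $k+2\le n$ vertices. Choose $\theta_y$ with $s=t$ and trace $\{x_0\}\cup\{x_i:y_i=0\}$. By (1), the count is $ky_i$.

In the remaining cases $a\ge K$. Then $n\le a^{64}$, and Lemma 1 gives $h(n)\le2^{84}H$. It is enough to obtain $m=\Omega(H)$. Fix a set $U$ with $|U|\le pa$ and $2^H$ traces. Assumption 2 gives $2^H\ge3$.

**Case 1: $H\le K\log a$.** Take $M=\min\{2^H-2,a\}$ traces other than $\emptyset$ and $U$. By Dilworth's theorem, some $L\ge\sqrt M$ of them form a chain or an antichain. Keep in $U$ only a witness for each non-inclusion among these sets, and a member and a non-member of each. At most $3a^2$ points remain, and Lemma 2 applies.

Put $m=\lfloor\log(L+1)\rfloor$. Assign the nonzero vectors $y\in\{0,1\}^m$ to distinct sets, and let $\theta_y$ cut out the assigned set with $s=t$. Let $\theta_0$ cut out $\emptyset$. Let $G_i^k$ be the graph of Lemma 2 for the sets whose vector has $y_i=1$. Its count is $ky_i$, and it has at most $3a^2+a\sqrt n\le n$ vertices. Finally,

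$$m\ge\tfrac12\log(L+1)\ge\tfrac14\log(M+2)\ge\tfrac14\min\{H,\log a\}\ge\frac H{4K}.$$

**Case 2: $H>K\log a$.** Note that $|U|\le Ha$, since $p\le H$.

*Step 1: fix two reference features.* For each trace $S\notin\{\emptyset,U\}$, choose $(f_S,t_S)$ that cuts it out. If $\mathcal F$ breaks ties, choose $f_S$ with a unique minimizer on $U$. Pick a minimizer $x^-\in S$ of $f_S$ on $U$ and a point $x^+\in U\setminus S$. Keep the traces with the most common pair $(x^-,x^+)$. At least $(2^H-2)/(Ha)^2\ge2^{7H/8}$ remain.

*Step 2: separate the traces.* A Hamming ball of radius $|U|/a^2$ contains at most $(ea^2)^{H/a}\le2^{H/8}$ sets. A greedy selection leaves at least $2^{6H/8}$ traces whose pairwise symmetric differences have more than $|U|/a^2$ elements.

*Step 3: choose blocks.* Draw $L=\lceil8H/a\rceil$ independent blocks. Each block is the set of $a^3$ independent uniform samples from $U$, with $x^-$ removed. No symmetric difference contains $x^-$, so a block misses a given one with probability at most $(1-a^{-2})^{a^3}\le2^{-a}$. The probability that at least half of the blocks miss it is at most

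$$2^L2^{-aL/2}\le2^{-aL/4}\le2^{-2H}.$$

There are fewer than $2^{2H}$ pairs. We can therefore fix blocks such that any two remaining traces differ on more than half of them.

*Step 4: freeze the weights and extra components.* For each trace $S$ and block $B$, record $\nu=|S\cap B|$ and the number $e_B(S)$ given by Lemma 3 for this $\nu$. Set $e_B(S)=0$ if $\nu\in\{0,|B|\}$. The graphs of that lemma have $O(a^{21})\le a^{22}$ vertices, so each block has at most $a^{26}$ possible records. Moreover,

$$26L\log a\le26(8H/a+1)\log a\le H/8 .$$

Hence at least $2^{5H/8}$ traces share all their records. Keep a family $\mathcal T$ of exactly $2^\ell$ of them, where $\ell=\lceil H/2\rceil$. Write $e_B$ for the common value of $e_B(S)$.

*Step 5: find shattered parities.* Draw $6\ell$ independent pairs $(B,A)$, where $B$ is a uniformly chosen block and $A$ is a uniform subset of $B$. Two distinct members of $\mathcal T$ have the same parity on $A$ with probability at most $3/4$. Since $(3/4)^6<1/4$, some outcome gives $2^\ell$ distinct parity vectors in $\{0,1\}^{6\ell}$.

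Apply (F1) with $\delta=1/48$. As $(48e)^{\ell/8}<2^\ell$, these vectors shatter some $m>\ell/8\ge H/16$ coordinates $(B_1,A_1),\dots,(B_m,A_m)$. Each of these parities is nonconstant on $\mathcal T$, so its block has $0<\nu<|B_i|$. For each $y\in\{0,1\}^m$, choose $S_y\in\mathcal T$ with parity $y_i$ on $A_i$ for every $i$.

*Step 6: build the graphs.* Form $G_i^k$ from $P_{A_i}$ by attaching $\kappa_i$ paths at the junction $(0,0)$. Each path consists of a vertex with feature $x^+$ followed by a leaf with feature $x^-$. In $G_i^k[S_y]$, each such leaf is isolated. For $S=S_y$, set $\theta_y=(f_S,s,t_S)$, with $s$ and $\kappa_i$ chosen as follows.

- If $\mathcal F$ breaks ties, take $s=f_S(x^-)$ and $\kappa_i=k-1$. Only the vertices with feature $x^-$ are present at time $s$, so (1) ignores the $e_{B_i}$ other components.
- Otherwise, take $s=t_S$ and $\kappa_i=k-1-e_{B_i}$. This is nonnegative because $e_{B_i}\le n^{0.44}\le\sqrt n/2-1$.

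In both cases, (1) and Lemma 3 give $\beta(G_i^k;\theta_y)=k-1+y_i$. The graph has at most $a^{22}+2\sqrt n\le n$ vertices, and $\theta_y$ does not depend on $k$. □

### A.5 Proof of Theorem 1

(a) Suppose $m\ge\max\{10w,pq\}$ graphs are shattered. They carry at most $mn$ features, so their vertex sets $V_1,\dots,V_q$ can be chosen jointly in at most $\pi(mn)^q$ ways. For each choice, (F1) bounds the number of labelings given by the heads by $(10e)^{m/10}\le2^{m/2}$. Therefore

$$m\le2q\log\pi(mn).\tag{2}$$

Write $m=upq$ with $u\ge1$. By (F1) and (2), $u\le2\log(eun^2)$. For $n\ge3$ this forces $u\le n^3$, so $mn\le pn^5$. Now (2) and three applications of Lemma 1 give $m\le2q\,h(n^8)\le2^{43}q\,h(n)$.

(b) The upper bound follows from (a), and the lower bound from Proposition 1.

(c) The integers $k_j=\lfloor\sqrt n\rfloor-2(j-1)$, for $j\in[q]$, are admissible. Let the head output 1 exactly when, for some $j$, the $j$th count equals $k_j$. Consider the $qm$ graphs $G_i^{k_j}$, with desired labels $y^j_i$. Give the $j$th count the parameters $\theta_{y^j}$.

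On $G_i^{k_j}$, every count lies in $\{0,k_j-1,k_j\}$. This set contains no $k_{j'}$ with $j'\ne j$, so the output is $y_i^j$. □

### A.6 Proof of Theorem 2

(a) Functions that realize different labelings have readouts at least $2\gamma$ apart on some graph. By stability, they lie in different balls.

(b) Choose $f_0,f_1,\ldots\in\mathcal F$ and points $x_{ij}$, for $i<j$, with $|f_i(x_{ij})-f_j(x_{ij})|>\varepsilon$. Round values down to multiples of $\eta=\varepsilon/100$. Color each increasing triple of indices by the nine rounded values of its three functions at its three points.

By Ramsey's theorem, we may pass to an infinite monochromatic subsequence. The rounded value of $f_l(x_{ij})$ then equals $\alpha_1,\dots,\alpha_5$ according as $l<i$, $l=i$, $i<l<j$, $l=j$ or $l>j$. Also $|\alpha_2-\alpha_4|>\varepsilon-\eta$.

Put $m=\lfloor\log n\rfloor-1$ and $M=2^m+2$. For $i\in[M]$, set $z_i=x_{i,M+1}$ if $|\alpha_2-\alpha_3|>(\varepsilon-\eta)/2$, and $z_i=x_{0,i}$ otherwise. For $l,i\in[M]$, the rounded value of $f_l(z_i)$ is one of three fixed numbers, according as $l<i$, $l=i$ or $l>i$. These numbers span more than $(\varepsilon-\eta)/2$.

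Let $\tau$ be the midpoint of the largest gap between consecutive ones. It does not depend on $n$. Every value $f_l(z_i)$ is at distance more than $(\varepsilon-\eta)/8-\eta>\varepsilon/10$ from $\tau$.

The condition $f_l(z_i)\le\tau$ is thus one of the six relations $<,\le,>,\ge,=,\ne$ between $l$ and $i$. In particular, the points $z_i$ are distinct. The $2^m$ sets $S_l=\{z_i:f_l(z_i)\le\tau\}$, for $1<l<M$, satisfy the hypothesis of Lemma 2.

Index these sets by $\{0,1\}^m$, and apply the lemma with $k=1$ once for each coordinate. The resulting graphs have $M+2^{m-1}\le n$ vertices. When the coordinate is 1, a finite bar contains $\tau$ and both its ends are more than $\varepsilon/10$ away, so $\lambda_1(\tau)>\varepsilon/10$. When it is 0, no finite bar contains $\tau$, so $\lambda_1(\tau)=0$. □

### A.7 Proof of Theorem 3

Let $D$ be the degree matrix and $\mathcal L$ the normalized Laplacian. Put $\omega_v(I)=\sum_{\mu_i\in I}\psi_i(v)^2$. Suppose $I\subseteq[0,\mu]$ and $\omega_v(I)>0$. The function $g=\omega_v(I)^{-1/2}D^{-1/2}\sum_{\mu_i\in I}\psi_i(v)\psi_i$ has $g(v)>0$ and satisfies

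$$\sum_u\deg(u)g(u)^2=1,\qquad\sum_{uu'\in E}(g(u)-g(u'))^2\le\mu,\qquad\omega_v(I)=\deg(v)g(v)^2.\tag{3}$$

(a) Take $I=(0,\mu]$. Then $g$ has degree-weighted mean zero on each component, so a simple path joins $v$ to a vertex where $g\le0$. Telescoping $\max\{g,0\}^2$ along this path and applying Cauchy-Schwarz gives

$$g(v)^2\le\sum_{uu'\in E}|g(u)-g(u')|\,(|g(u)|+|g(u')|)\le\sqrt{2\mu}.$$

Hence $\omega_v((0,\mu])\le\Delta\sqrt{2\mu}$. With $\mu=T^{-1/2}$, we obtain

$$0\le\mathrm{hks}_T(v)-\omega_v(\{0\})\le\sqrt2\,\Delta T^{-1/4}+e^{-\sqrt T}\le3\Delta T^{-1/4}.$$

So $\mathrm{hks}_T(v)$ varies by at most $\gamma$ over $T\ge(3\Delta/\gamma)^4$. It also varies by at most $\gamma$ over $T\le\gamma$, because $\mathcal L_{vv}=1$ gives $1-T\le\mathrm{hks}_T(v)\le1$. In between, it is 1-Lipschitz in $\ln T$, since $ye^{-y}\le1$.

We can therefore split $[0,\infty)$ into $O(\gamma^{-1}\log(\Delta/\gamma))=O(\gamma^{-2}\log\Delta)$ intervals, independent of the graph, on each of which every vertex value varies by at most $\gamma$. By stability, different labelings of a $\gamma$-shattered set need different intervals. Taking logarithms proves (a).

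(b) Let $Q$ be a large absolute integer and let $J=2^m$. A *hub of rank $j$* is a vertex with $Q^{2j}$ attached leaves. For $Y\subseteq[J]$, build a tree $G_Y$ whose root $o$ is a hub of rank $2J+1$. For each $j\in Y$, attach a path $o,a_j,b_j$, where $a_j$ and $b_j$ are hubs of ranks $j$ and $j+1$. The tree has at most $Q^{4J+3}$ vertices, so we can take $m\ge\log\log\Delta-O(1)$.

Fix $l\in[J]$ and $T=Q^{2l+1}$.

*Hubs of rank above $l$ have $\mathrm{hks}_T\ge0.4$.* Let $v$ be such a hub, with $N$ leaves and $r$ other neighbors. Then $Tr/N\le2/Q$, including at the root. Let $A$ consist of $v$ and its leaves, and put $\xi=D^{1/2}\mathbf 1_A/\sqrt{2N+r}$. This is a unit vector with $\xi(v)\ge1/\sqrt2$ and $\langle\xi,\mathcal L\xi\rangle\le r/(2N)$. Using $(1-e^{-y})^2\le y$,

$$\sqrt{\mathrm{hks}_T(v)}=\|e^{-T\mathcal L/2}\mathbf 1_v\|\ge\xi(v)-\|(\mathrm{Id}-e^{-T\mathcal L/2})\xi\|\ge\frac1{\sqrt2}-\frac1{\sqrt{2Q}}.$$

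*All other vertices have $\mathrm{hks}_T\le0.1$.* Such a vertex $v$ has degree at most $3T/Q$ and lies within distance three of $o$. Apply (3) with $I=[0,3/T]$. Since $\deg(o)\ge T$, we have $g(o)^2\le1/T$. Cauchy-Schwarz along the path gives $(g(v)-g(o))^2\le9/T$. Thus $g(v)^2\le16/T$, and

$$\mathrm{hks}_T(v)\le\omega_v(I)+e^{-3}\le48/Q+e^{-3}\le0.1 .$$

The sublevel set of $1-\mathrm{hks}_T$ at $3/4$ therefore consists of the hubs of rank above $l$, and every vertex value is at least $0.15$ away from $3/4$. If $l\in Y$, then $b_l$ is present and $a_l$ is absent, so there are two components and $\lambda_1(3/4)\ge0.15$. If $l\notin Y$, the sublevel graph is connected and $\lambda_1(3/4)=0$.

Identify $[J]$ with $\{0,1\}^m$. The $m$ trees with $Y=\{y:y_i=1\}$, for $i\in[m]$, are then $1/20$-shattered. □
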